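# The Approximability of Maximum Monomial Agreement and Star Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum monomial agreement is the binary case of finding a box of largest discrepancy among $M$ points in $N$ dimensions. We study how well such problems can be approximated. For every fixed $\varepsilon>0$, we approximate the star discrepancy within $O(M^{1/2+\varepsilon})$ in deterministic polynomial time, in any dimension. The factor $M^{1/2-\varepsilon}$ is unattainable if either the Satisfiability Hypothesis or $\mathrm{W}[1]\ne\mathrm{FPT}$ holds for randomized algorithms. For maximum monomial agreement, even $M^{1-\varepsilon}$ is $\mathcal{NP}$-hard. Using stable committees from voting theory, we also approximate maximum agreement over boxes, for weighted real data, within any $\rho>1$ in time $2^{O(N)}M^{O(1+N/\log\rho)}$. Under the randomized Satisfiability Hypothesis, this exponent is optimal up to a factor $N^{\varepsilon}$ for every ratio $\rho=2^{N^\beta}$ with fixed $0\le\beta<1$.

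## 1 Problem Statement and Introduction

An instance of the *bichromatic discrepancy* problem consists of a rational $M\times N$ matrix $A$, whose rows $A_i$ are called observations, and a signed weight $\sigma(i)$ for each row. A *box* is a product of $N$ intervals. Writing $\sigma(S)=\sum_{i\in S}\sigma(i)$, we seek a box $R$ maximizing

$$f(R)=\bigl|\sigma(\{i \mid A_i\in R\})\bigr|. \tag{1}$$

When $A$ is binary, a nontrivial box amounts to a set $J$ of columns required to be 1 and a set $C$ required to be 0. This case is the *maximum monomial agreement* (MMA) problem, which arises at each iteration of boosting with monomials. Eckstein and Goldberg [15] solve it exactly by branch and bound. The inapproximability result they quote, due to Feldman [17], concerns a shifted objective that has a trivial 2-approximation. It does not determine the approximability of (1).

Box discrepancy is also used to assess sampling patterns in computer graphics and numerical integration [11, 12, 13]. There, the negative observations are replaced by Lebesgue measure. For a multiset $X$ of $M$ points in $[0,1]^N$ and a box $R\subseteq[0,1]^N$, let

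$$\Delta(X,R)=|X\cap R|/M-\mathrm{vol}(R).$$

The *extreme discrepancy* $D(X)$ is the supremum of $|\Delta(X,R)|$ over all such boxes. The *star discrepancy* $D^*(X)$ is the supremum over *anchored* boxes, whose sides have the form $[0,a)$ or $[0,a]$.

In fixed dimension $N\ge2$, the optimum of (1) can be computed in $O(M^N)$ time [3], and $D^*$ in $O(M^{1+N/2})$ time [11]. Computing $D^*$ exactly is $\mathcal{NP}$-hard [19]. Giannopoulos *et al.* [18] show that all three problems are W[1]-hard with parameter $N$, and remark that the known constant-factor methods for $D^*$ also take $M^{\Theta(N)}$ time. Thiémard's algorithm [26] has an additive guarantee, at a cost exponential in $N$. We know of no earlier result excluding even a polynomial-time 2-approximation of $D^*$.

By a *$\rho$-approximation* we mean a number between $\mathrm{OPT}/\rho$ and $\mathrm{OPT}$. Our algorithms are deterministic, and also return a box attaining that number. Our lower bounds mainly use the following hypothesis. The size of a formula is its number of variables plus clauses.

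> **SH.** There is no $\delta>0$ for which a bounded-error randomized algorithm decides satisfiability of 3-CNF formulas of size $v$ in time $2^{O(v^{1-\delta})}$.

This is the randomized form of the Satisfiability Hypothesis of Stearns and Hunt [25], recently advocated as the replacement for the exponential time hypothesis [23]. We do not use the exponential time hypothesis. Our results are as follows.

- **Polynomial time.** Both $D^*$ and $D$ can be approximated within $O(M^{1/2+\varepsilon})$ (Theorem 2.8). Neither can be approximated within $M^{1/2-\varepsilon}$, unless SH fails and W[1] also has randomized fixed-parameter algorithms (Theorem 3.5). For MMA, a short argument shows that the corresponding exponent is 1, unless $\mathcal P=\mathcal{NP}$ (Theorem 3.1).
- **Time versus accuracy.** Problem (1) has a $\rho$-approximation running in time $2^{O(N)}M^{O(1+N/\log\rho)}$ (Theorem 2.4), and a similar bound holds for $D^*$ and $D$ (Theorem 2.6). Under SH, for $\rho=2^{N^\beta}$ with fixed $0\le\beta<1$, the exponent cannot be reduced by a factor $N^\varepsilon$ for any of the three problems (Theorem 3.7).

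The constants in our exponents are large, and we make no claim of practical efficiency. Logarithms are to base 2, we assume $M\ge2$, and running times omit factors polynomial in the bit length of the input numbers.

## 2 The approximation algorithms

Replacing each row $x$ by $(x,-x)$ turns lower bounds on coordinates into upper bounds. It thus suffices to treat the following *one-sided form* of (1), with $n=2N$ columns. For $t\in[-\infty,\infty)^n$, let

$$\mathrm{Cover}(t)=\{i\mid A_{ij}\le t_j\text{ for all }j\},\qquad f(t)=|\sigma(\mathrm{Cover}(t))|.$$

An optimal $t$ may need a different observation to determine each of its entries. We show that a good $t$ can take almost all of its entries from a few observations.

### 2.1 Committees of observations

For a nonempty set or tuple $Q$ of observations, write $Q_j=\max_{q\in Q}A_{qj}$. Regard the columns as voters who rank the observations. The next lemma is a case of the theorem of Jiang, Munagala and Wang on approximately stable committees [21]. For completeness we give their argument, which rounds the stable lotteries of [7].

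**Lemma 2.1.** *Let $P$ be a nonempty set of observations, $F$ a set of columns, and $k\ge1$ a real number. There is a nonempty $Q\subseteq P$ with $|Q|\le3k$ such that, for every $i\in P$, the set*
$$E_i=\{j\in F\mid A_{ij}>Q_j\}$$
*has at most $9|F|/k$ elements.*

*Proof.* We first describe one round, for a set $G\subseteq F$ and an integer $s\ge1$. If $i$ and the members of an $s$-tuple $U$ are drawn independently from one distribution on $P$, symmetry gives $\Pr[A_{ij}>U_j]\le1/(s+1)$. By the minimax theorem, there is a random $s$-tuple $U$ from $P$ such that every fixed $i\in P$ satisfies

$$\sum_{j\in G}\Pr[A_{ij}>U_j]\le\frac{|G|}{s+1}.$$

Let $m_j$ be a median of $U_j$. Some outcome $U^*$ has $U^*_j\ge m_j$ for at least half of the columns $j\in G$. Call these columns *settled*. If $j$ is settled and $A_{ij}>U_j^*$, then $\Pr[A_{ij}>U_j]\ge1/2$. Hence each $i\in P$ exceeds $U^*$ in at most $2|G|/(s+1)$ of the columns settled in this round.

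Run rounds $\ell=0,1,\ldots$ with $s=\lfloor k(2/3)^\ell\rfloor$ for as long as $s\ge1$, taking $G$ to be the columns not yet settled. Let $Q$ be the union of the tuples $U^*$, so that $|Q|\le3k$. Since $|G|\le2^{-\ell}|F|$ in round $\ell$, the number of settled columns in $E_i$ is at most

$$\frac{2|F|}{k}\sum_{\ell\ge0}(3/4)^\ell=\frac{8|F|}{k}.$$

The process stops when $(3/2)^\ell>k$, leaving at most $|F|/k$ columns unsettled. □

A committee need not cover any substantial part of the weight. Its use is that the objective becomes a polynomial of low degree in the decisions of which columns to exempt from the committee's bounds. We exploit this by the symmetrization method of Minsky and Papert [22].

**Lemma 2.2.** *Let $K\le|F|/4$ be a nonnegative integer, and let $E_i\subseteq F$ have at most $K$ elements for each $i\in P$. Define*
$$g(S)=\sigma(\{i\in P\mid E_i\subseteq S\}).$$
*Then some $S\subseteq F$ with $|S|\le|F|/4$ satisfies $|g(S)|\ge64^{-K}|g(F)|$.*

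*Proof.* If $K=0$, take $S=\emptyset$. Otherwise, let $m=|F|$. The average of $g$ over the subsets of size $s$ is

$$p(s)=\sum_{i\in P}\sigma(i)\binom{s}{|E_i|}\Big/\binom{m}{|E_i|}.$$

This is a polynomial of degree at most $K$, and $p(m)=g(F)$. Put $h=\lfloor m/(4K)\rfloor\ge m/(8K)$, and express $p(m)$ by Lagrange interpolation at $0,h,\ldots,Kh$. The absolute values of the coefficients sum to at most

$$\sum_{u=0}^K\frac{m^K}{h^K\,u!\,(K-u)!}=\frac{(2m/h)^K}{K!}\le(16e)^K\le64^K.$$

Thus $|p(uh)|\ge64^{-K}|g(F)|$ for some $u\le K$. Some set of size $uh\le m/4$ does at least as well as this average. □

### 2.2 The branching procedure

When few columns remain, we use the classical range tree decomposition [4].

**Lemma 2.3.** *For the one-sided form with $m$ columns and at most $M$ rows, an $8^m$-approximation can be found in time $2^{O(m)}M^3$.*

*Proof.* Assume $m\ge1$, and let $b=\lfloor M^{1/m}\rfloor+1$. For $a\le m$ and a set $P$ of fewer than $b^s$ observations, we construct a list $L(P,a,s)$ of at most $(2b)^{a+s}$ subsets of $P$. Each member is cut out of $P$ by a box, and every set

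$$\{i\in P\mid A_{ij}\le t_j\text{ for all }j\le a\} \tag{2}$$

is a disjoint union of at most $2^{a+s}$ members.

If $a=0$ or $s=0$, the list is $\{P\}$. Otherwise, sort $P$ by column $a$, and let $c_1\le\cdots\le c_u$ be the entries in positions $b^{s-1},2b^{s-1},\ldots$, so that $u<b$. Put $c_0=-\infty$ and $c_{u+1}=\infty$. For $0\le v\le u$, define

$$P_v=\{i\in P\mid A_{ia}\le c_v\},\qquad P'_v=\{i\in P\mid c_v<A_{ia}<c_{v+1}\}.$$

Then $|P'_v|<b^{s-1}$. Let $L(P,a,s)$ be the union of all the lists $L(P_v,a-1,s)$ and $L(P'_v,a,s-1)$. If $c_v\le t_a<c_{v+1}$, the set (2) splits into its parts in $P_v$ and $P'_v$, and the condition on column $a$ is redundant in the first part. The stated properties follow by induction.

Apply the construction to all observations, with $a=s=m$. The list has at most $16^mM^2$ members, and an optimal cover is a disjoint union of at most $4^m$ of them. Each member is cut out by a box with sides of the form $(c,c']$. Its weight is therefore a signed sum of the weights of the covers of that box's $2^m$ corners. The best corner of any listed box has value at least $8^{-m}\max f$. □

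A *subproblem* $(t,F,\ell)$ consists of a set $F$ of free columns, fixed values $t_j$ for $j\notin F$, and a depth $\ell$. Its *value* is the maximum of $f$ over all choices of the free entries.

**Algorithm 1**

Input: $A$, $\sigma$, and a real parameter $r>0$.

1. Start with the subproblem of depth 0 in which all $n$ columns are free.
2. While an unprocessed subproblem $(t,F,\ell)$ remains, process it as follows.
   - If $|F|\le4r$, apply Lemma 2.3 to the columns $F$ and the rows satisfying the fixed bounds. Record the resulting completion of $t$.
   - Otherwise, put $k=9\cdot2^\ell|F|/r$. For every nonempty set $Q$ of at most $3k$ observations, and every $S\subseteq F$ with $|S|\le|F|/4$, create the child $(t',S,\ell+1)$. Here $t'$ extends $t$ by $t'_j=Q_j$ for $j\in F\setminus S$.
3. Return the best recorded vector.

**Theorem 2.4.** *Algorithm 1 finds a $2^{24r}$-approximation in time $2^{O(n)}M^{3+54n/r}$. Consequently, for every $\rho>1$, problem (1) has a $\rho$-approximation running in time $2^{O(N)}M^{O(1+N/\log\rho)}$.*

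*Proof.* Consider a subproblem of positive value with $|F|>4r$. Let $t^*$ be its best completion, and let $P=\mathrm{Cover}(t^*)$. Since $k\ge1$, Lemma 2.1 gives a committee $Q\subseteq P$ whose sets $E_i$ have size at most $K=\lfloor r/2^\ell\rfloor\le|F|/4$.

For $S\subseteq F$, obtain $t^S$ from $t^*$ by replacing $t_j^*$ with $Q_j$ for $j\in F\setminus S$. Because $Q\subseteq P$, no entry increases. Hence

$$\mathrm{Cover}(t^S)=\{i\in P\mid E_i\subseteq S\}.$$

By Lemma 2.2, some $S$ with $|S|\le|F|/4$ has $f(t^S)\ge64^{-r/2^\ell}f(t^*)$. The vector $t^S$ is a completion of the child created from $Q$ and $S$.

Following such children from the root loses a factor of at most $64^{2r}$ in total. Lemma 2.3 loses at most a further $8^{4r}$, which gives the ratio $2^{24r}$.

At depth $\ell$ we have $|F|\le n/4^\ell$, so a subproblem has at most $2^{n/4^\ell}M^{27n/(2^\ell r)}$ children. Each of the $O(\log 2n)$ levels therefore contains at most $2^{4n/3}M^{54n/r}$ subproblems, and the time bound follows. For the last assertion, take $r=(\log\rho)/24$. □

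### 2.3 Star and extreme discrepancy

To apply Theorem 2.4, we replace Lebesgue measure by a finite set. The construction follows the approach of Even *et al.* [16].

**Lemma 2.5.** *For $0<\eta<1$, a multiset $Y\subseteq[0,1)^N$ with $D(Y)\le\eta$ can be constructed in time $(2^N/\eta)^{O(1)}$.*

*Proof.* Naor and Naor [24] construct, in time polynomial in $L/\delta$, a multiset of $L$-bit strings on which every nonempty parity has bias at most $\delta$. By Fourier expansion, any event prescribing some of the bits then has probability within $\delta$ of its uniform probability. Take $L=Nm$, and obtain $Y$ by reading each string as $N$ binary fractions of $m$ digits.

Up to a null set, each side of a box $R$ is the disjoint union of its maximal half-open dyadic subintervals. There are at most two of each length $2^{-\ell}$. Consider the products of these intervals. Those with $\sum_j\ell_j\le m$ number at most $2^N\binom{N+m}{N}\le2^{2N+m}$, and each has discrepancy at most $\delta$. The others have total volume at most

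$$2^{-m/2}\Bigl(2\sum_{\ell\ge0}2^{-\ell/2}\Bigr)^N\le7^N2^{-m/2}.$$

Choose $m=O(N+\log(1/\eta))$ and then $\delta$ so that $7^N2^{-m/2}$ and $2^{2N+m}\delta$ are both at most $\eta/(4N)$. Every box then has $\Delta(Y,R)\ge-\eta/(2N)$. The complement of $R$ in the cube is a disjoint union of at most $2N$ boxes, so also $\Delta(Y,R)\le\eta$. □

**Theorem 2.6.** *For every $\rho\ge2$, both $D^*$ and $D$ have $\rho$-approximations running in time $(2^NM)^{O(1+N/\log\rho)}$.*

*Proof.* We may assume $\rho\le2^N$. If $a$ is the first coordinate of a point of $X$, the boxes $\{x_1<a\}$ and $\{x_1\le a\}$ have equal volumes and different point counts. Hence $\mathrm{OPT}\ge1/(2M)$.

Construct $Y$ with $\eta=1/(10\rho M)$. Give weight $1/M$ to each point of $X$ and $-1/|Y|$ to each point of $Y$. Then $f(R)$ is within $\eta$ of $|\Delta(X,R)|$ for every box. Apply Theorem 2.4 with ratio $\sqrt\rho$, using the one-sided form directly in the case of $D^*$. The returned box, intersected with the cube, satisfies

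$$|\Delta(X,R)|\ge\mathrm{OPT}/\sqrt\rho-2\eta\ge\mathrm{OPT}/\rho.\qquad\square$$

In high dimension, a box of discrepancy nearly $M^{-1/2}$ always exists and is easy to find. The argument is Welch's bound [27]. Rank arguments of this kind give lower bounds for small-bias spaces [1], and Dick [9] recently used a Gram matrix argument to show that the exponent in the star discrepancy bound of Heinrich *et al.* [20] is optimal.

**Lemma 2.7.** *If $\binom Nk\ge2M$, an anchored box $R$ with $|\Delta(X,R)|\ge9^{-k}(2M)^{-1/2}$ can be found in time $4^k(MN)^{O(1)}$.*

*Proof.* For a set $U$ of coordinates, let $\chi_U(x)=\prod_{j\in U}(2\cdot\mathbf 1[x_j<1/2]-1)$. Choose $2M$ distinct sets of size $k$, and form the Gram matrix of their functions under the uniform distribution on $X$. It has unit diagonal and rank at most $M$, so its squared entries sum to at least $(2M)^2/M=4M$. Some off-diagonal entry thus has absolute value at least $(2M)^{-1/2}$.

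That entry is the mean over $X$ of some $\chi_U$ with $1\le|U|\le2k$. Let $R_V$ be the anchored box given by $x_j<1/2$ for $j\in V$. Since $\chi_U$ has integral zero, its mean over $X$ equals

$$\sum_{V\subseteq U}(-1)^{|U\setminus V|}\,2^{|V|}\,\Delta(X,R_V).$$

The coefficients have total absolute value $3^{|U|}\le9^k$, so one of the boxes $R_V$ is as required. □

**Theorem 2.8.** *For every fixed $\varepsilon>0$, both $D^*$ and $D$ can be approximated within $9(2M)^{1/2+\varepsilon}$ in time polynomial in $M$ and $N$.*

*Proof.* Let $k=\lceil(\varepsilon/4)\log2M\rceil$, so that $9^k\le9(2M)^\varepsilon$. If $N\ge2^{4/\varepsilon}k$, then $\binom Nk\ge(N/k)^k\ge2M$. Lemma 2.7 then suffices, since $\mathrm{OPT}\le1$. Otherwise $N=O(\log M)$, and Theorem 2.6 with $\rho=\sqrt{2M}$ runs in polynomial time. □

## 3 Hardness of approximation

### 3.1 Maximum monomial agreement

Problem (1) has a trivial $M$-approximation: take the best box consisting of a single point. In the terminology of [15], this is the best inseparability class when no feature is excluded. Its exponent cannot be improved.

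**Theorem 3.1.** *For every $\varepsilon\in(0,1)$, approximating MMA within $M^{1-\varepsilon}$ is $\mathcal{NP}$-hard, even with weights $\pm1$.*

*Proof.* Take a graph on $\{1,\ldots,N\}$ with independence number $\alpha$. For each vertex $u$, create observations $u^+$ and $u^-$ of weights $1$ and $-1$. Both have 0 in each column $j<u$ adjacent to $u$. In addition, $u^-$ has 0 in column $u$. All other entries are 1.

Consider a monomial $(J,C)$. The pair for $u$ contributes $1$ only if $u\in J$ and no smaller neighbor of $u$ is in $J$. Such vertices form an independent set. The pair contributes $-1$ only if $u$ is the largest element of $C$. Thus the signed weight of the monomial lies in $[-1,\alpha]$. Taking $J$ to be a maximum independent set and $C=\emptyset$ attains $\alpha$.

The optimum is therefore $\alpha$, and $M=2N$. By Zuckerman's theorem [28], approximating $\alpha$ within $N^{1-\varepsilon'}$ is $\mathcal{NP}$-hard for every $\varepsilon'>0$. □

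### 3.2 The square root threshold

For $D^*$ and $D$, a reduction must map negative instances to point sets that are nearly uniform on every box. We construct a measure with this property and then sample from it.

**Lemma 3.2.** *There is an absolute constant $c_0$ with the following property. Let $\mu$ be a probability measure on $[0,1)^N$ whose one-dimensional marginals have densities at most 2. Let $X$ consist of $M$ independent samples, rounded down to a fixed number, at least $\log(NM)$, of binary digits. With probability at least $0.99$, every box $R$ satisfies*
$$\bigl|\,|X\cap R|/M-\mu(R)\bigr|\le c_0\sqrt{N/M}.$$

*Proof.* For a class of VC dimension $V$, the expected largest deviation of an empirical measure from its source is $O(\sqrt{V/M})$ [8, Chapters 3–4]. Boxes have VC dimension $2N$, so Markov's inequality gives such a bound relative to the rounded measure. Rounding affects membership in $R$ only if some coordinate lies at most $1/(NM)$ above one of the $2N$ endpoints. This has probability at most $4/M$. □

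Our measure comes from a linear code. Write $\mathrm{dist}(\mathcal C)$ for the least weight of a nonzero word in a binary linear code $\mathcal C$, with $\mathrm{dist}(\{0\})=\infty$. Codes are given by bases.

**Lemma 3.3.** *Fix an integer $g\ge3$. Given a code $\mathcal C$ of length $n\ge2$ and an integer $k\ge1$, a randomized algorithm running in time $(2^kn)^{O(g)}$ produces an integer $\Lambda\ge n$ and a multiset $X$ of $M=\Lambda^{2g}$ points in dimension $N\le\Lambda^2$. With probability at least $0.99$:*

- *if $\mathrm{dist}(\mathcal C)\le k$, then $D^*(X)\ge\Lambda^{-1}-c_0\Lambda^{1-g}$;*
- *if $\mathrm{dist}(\mathcal C)>4gk$, then $D(X)\le(c_0+4)\Lambda^{1-g}$.*

*Proof.* Put $L=\lceil(\log n)/k\rceil$ and $\Lambda=2^{kL}$, so that $n\le\Lambda\le2^kn$. Repeat each coordinate $L$ times, obtaining a code $\mathcal C'$ of length $N=nL\le\Lambda^2$. Let $\mu$ be the distribution of $x=(y+u)/2$, where $y$ is uniform on the dual code of $\mathcal C'$ and $u$ is independent and uniform on $[0,1)^N$. Draw $X$ as in Lemma 3.2. The sampling error is at most $c_0\Lambda^{1-g}$, so it remains to compare $\mu$ with volume.

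The restriction of $y$ to a set $T$ of coordinates is uniform if no nonzero word of $\mathcal C'$ is supported in $T$. Otherwise, it is uniform on a proper subspace.

In the first case of the lemma, let $T$ be the support of a nonzero word of weight at most $kL$. The anchored box given by $x_j<1/2$ for $j\in T$ has volume $2^{-|T|}\ge\Lambda^{-1}$, and its measure is at least twice its volume.

In the second case, any $q=4gkL$ or fewer coordinates of $x$ are independent and uniform. We use the inclusion-exclusion argument of [16]. Let $R$ have sides of lengths $1-p_j$, and let $R_T\supseteq R$ impose only the conditions on coordinates in $T$.

Suppose that $\sum_{j\in T}p_j\le q/(2e)$. The inclusion-exclusion sums for $R_T$, truncated at orders $q-1$ and $q$, are the same for $\mu$ as for volume. By the Bonferroni inequalities they enclose both measures of $R_T$. Hence

$$|\mu(R_T)-\mathrm{vol}(R_T)|\le\frac1{q!}\Bigl(\sum_{j\in T}p_j\Bigr)^q\le2^{-q}.$$

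If $T$ can be taken to be all coordinates, this bounds the error on $R$. Otherwise, a maximal such $T$ has $\sum_{j\in T}p_j>q/(2e)-1$, so

$$\mathrm{vol}(R_T)\le e^{1-q/(2e)}\le e\cdot2^{-q/4}.$$

Both $\mu(R)$ and $\mathrm{vol}(R)$ then lie in $[0,4\cdot2^{-q/4}]$. In either event, $|\mu(R)-\mathrm{vol}(R)|\le4\Lambda^{-g}$. □

To use SH, we need hard codes for which both $k$ and $\log n$ are polynomially smaller than the formula size. The next reduction combines the random projection of Dumer, Micciancio and Sudan [14] with the rank test for tensor codes used in [2, 6].

**Lemma 3.4.** *For every $\gamma\ge1$ there is an $\alpha>0$ with the following property. A randomized algorithm maps a 3-CNF formula of size $v$, in time $2^{O(v^{1-\alpha})}$, to a code $\mathcal C$ and an integer $k=O(v^{1-\alpha})$. If the formula is satisfiable, then $\mathrm{dist}(\mathcal C)\le k$ with probability at least $0.99$. Otherwise, $\mathrm{dist}(\mathcal C)>\gamma k$.*

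*Proof.* Adding unused variables, assume that there are exactly $v$ variables. Choose an integer $s$ with $(5/4)^s>\gamma$, and put

$$\alpha=\frac1{3s+1},\qquad h=\lceil v^\alpha\rceil,\qquad m=\Bigl\lceil\frac{v+9}h+21\log(42h)\Bigr\rceil.$$

Let $\mathcal C_0$ be a binary BCH code of length $n_0=2^m-1$, distance greater than $40h$, and codimension at most $20hm$. There are at least $(2^m/(42h))^{21h}$ vectors of weight $21h$. Some coset of $\mathcal C_0$ thus contains at least $2^{hm}(42h)^{-21h}\ge2^{v+9}$ of them. Subtracting one from the rest gives at least $2^{v+8}$ nonzero codewords of weight at most $42h$. Call these words *light*.

Choose independent uniformly random linear forms $z_0,\ldots,z_v$ on $\mathbb F_2^{n_0}$, and consider the following equations in $x$:

- $x_i(z_0(x)+1)=0$ for every coordinate $i$;
- for each clause, the product of one factor per literal equals zero, where the factor is $z_0(x)+z_j(x)$ for variable $j$ and $z_j(x)$ for its negation.

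A nonzero $x$ solves the equations exactly when $z_0(x)=1$ and $(z_1(x),\ldots,z_v(x))$ satisfies the formula. Each equation has degree at most 3 and no constant term. Since $x_i^2=x_i$, it can be written as a homogeneous linear equation in the entries of $x\otimes x\otimes x$. Let $\mathcal C_1$ consist of the symmetric arrays in $\mathcal C_0^{\otimes3}$ that satisfy these linear equations.

Suppose that $a$ is a satisfying assignment. As $x$ ranges over the light words, the events $(z_0(x),\ldots,z_v(x))=(1,a)$ are pairwise independent and have probability $2^{-v-1}$. By Chebyshev's inequality, one occurs with probability at least $1-2^{-7}$. In that event, $\mathrm{dist}(\mathcal C_1)\le(42h)^3$.

Now suppose that the formula is unsatisfiable, and let $Z\in\mathcal C_1$ be nonzero. Fixing the last two indices of $Z$ gives words of $\mathcal C_0$, which we call its lines. If the lines span only $\{0,x\}$, then $Z_{abc}=x_aY_{bc}$ for some $Y$. By symmetry, $Z$ is then constant on $\mathrm{supp}(x)^3$ and zero elsewhere. Thus $Z=x\otimes x\otimes x$, and $x$ yields a satisfying assignment, a contradiction.

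So $Z$ has two distinct nonzero lines $x$ and $x'$. The union of their supports has size $(|x|+|x'|+|x+x'|)/2\ge60h$. Fixing the first index of $Z$ to any element of this union gives a nonzero word of $\mathcal C_0^{\otimes2}$. Since distance is multiplicative under tensor products,

$$|Z|\ge60h\,(40h)^2>\tfrac54(42h)^3.$$

Finally, take $\mathcal C=\mathcal C_1^{\otimes s}$ and $k=(42h)^{3s}=O(v^{1-\alpha})$. The length is $n_0^{3s}=2^{O(v^{1-\alpha})}$, and a basis can be computed in time polynomial in the length. □

**Theorem 3.5.** *Let $0<\varepsilon<1/2$. Suppose that a randomized polynomial-time algorithm approximates $D^*$ or $D$ within $M^{1/2-\varepsilon}$, even just on instances with $N\le M^\varepsilon$. Then SH is false, and every problem in* W[1] *has a randomized fixed-parameter algorithm.*

*Proof.* Fix an integer $g>1/\varepsilon$ and apply Lemma 3.3, padding the code with zero coordinates so that $n$ is large. Then $N\le M^{1/g}\le M^\varepsilon$. Since $D^*\le D$, the two cases of the lemma are separated, for both discrepancies, by the factor

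$$\frac{\Lambda^{g-2}-c_0}{c_0+4}=\Omega(M^{1/2-1/g}),$$

which exceeds $M^{1/2-\varepsilon}$. We can therefore distinguish $\mathrm{dist}(\mathcal C)\le k$ from $\mathrm{dist}(\mathcal C)>4gk$ in randomized time $(2^kn)^{O(1)}$.

By Lemma 3.4, this decides satisfiability in time $2^{O(v^{1-\alpha})}$. It is also a fixed-parameter algorithm with parameter $k$. Bhattacharyya *et al.* [5] prove that, for every constant $\gamma\ge1$, distinguishing distance at most $k$ from distance greater than $\gamma k$ is W[1]-hard under randomized reductions. □

### 3.3 The exponent in the running time

We use Dinur's quasilinear PCP theorem [10] in the following form. There are a constant $\gamma_0\in(0,1)$ and a polynomial-time map taking 3-CNF formulas of size $v_0$ to 3-CNF formulas of size $v_0(\log v_0)^{O(1)}$. Satisfiable formulas remain satisfiable. Unsatisfiable formulas become *far from satisfiable*, meaning that no assignment satisfies more than a $1-\gamma_0$ fraction of the clauses.

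**Lemma 3.6.** *Let $\rho\ge2$ and $1\le N\le v$. Satisfiable formulas of size $v$ can be distinguished from those far from satisfiable, with bounded error, using one $\rho$-approximation in dimension $N$ of any one of $D^*$, $D$, or problem (1) with weights $\pm1$. The number of points and the time of the reduction are $2^{O((v/N+\log v)\log\rho)}$.*

*Proof.* Divide the variables into $N$ groups, and encode assignments by vectors $z\in\{0,\ldots,B-1\}^N$, where $B=2^{\lceil v/N\rceil}$. Put $\zeta=1/(20\rho)$, and let $\tau=O(\log\rho)$ be the least integer with $(1-\gamma_0)^\tau\le\zeta$. Let $\pi(z)$ be the $\tau$th power of the fraction of clauses satisfied by $z$. If $\pi(0)>\zeta$, we can answer "satisfiable" at once, so assume $\pi(0)\le\zeta$.

Let $G$ be a power of two with $4NB\le G<8NB$. For $D^*$, put $\theta=0$ and permit only anchored boxes. For the other two problems, put $\theta=1/2$ and permit all boxes in the cube. With $e_0,\ldots,e_{B-1}$ denoting unit vectors, define $\Phi:[0,1]\to\mathbb R^B$ by linear interpolation of the values

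$$\Phi(u/G)=(u/G-\theta)\,e_{u\bmod B},\qquad u=0,\ldots,G.$$

Call $u\bmod B$ the *label* of the node $u/G$. The following properties are immediate.

1. Between nodes, the entries of $\Phi'$ sum to 1, at most two are nonzero, and $\|\Phi'\|_1\le2G$.
2. If a side of a permitted box has endpoints $a$ and $b$, then $\|\Phi(b)-\Phi(a)\|_1\le1$.
3. If the node $b$ has label $c$, and either the node $a$ has label $c$ or $a=\theta=0$, then $\Phi(b)-\Phi(a)=(b-a)e_c$.

Define

$$H(x)=\sum_z\pi(z)\prod_{j=1}^N\Phi'_{z_j}(x_j).$$

For a box $R$ whose sides have endpoints $a_j\le b_j$,

$$\int_RH=\sum_z\pi(z)\prod_{j=1}^N\bigl(\Phi(b_j)-\Phi(a_j)\bigr)_{z_j}. \tag{3}$$

In particular, the integral over the whole cube is $\pi(0)$.

The function $\pi$ is an average of at most $v^\tau$ functions with values in $\{0,1\}$, each depending on at most $3\tau$ entries of $z$. Summing out the other entries by property 1 shows that $|H|\le(2G)^{3\tau}$, and that $H(x)$ can be evaluated in time $v^{O(\tau)}$. With $\kappa=(2G)^{-3\tau}/2$, the function $1+\kappa(H-\pi(0))$ is therefore a probability density bounded by 2. Let $\mu$ be its measure. The density is constant on grid cells, so rounded samples can be drawn by rejection.

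If the formula is far from satisfiable, then $0\le\pi\le\zeta$. By (3) and property 2, every permitted box has $|\mu(R)-\mathrm{vol}(R)|\le2\kappa\zeta$.

If $z$ satisfies the formula, choose $b_j$ among the last $B$ nodes with label $z_j$. Take $a_j=0$ if $\theta=0$, and otherwise choose $a_j$ among the first $B$ nodes with label $z_j$. The resulting box has volume at least $1-2NB/G\ge1/2$. By (3) and property 3,

$$\mu(R)-\mathrm{vol}(R)=\kappa(1-\pi(0))\,\mathrm{vol}(R)\ge\kappa(1-\zeta)/2.$$

Draw $M=\lceil c_0^2N/(\kappa\zeta)^2\rceil$ points $X$ from $\mu$, and $M$ points $Y$ from the uniform distribution, as in Lemma 3.2. With probability at least $0.98$, both sampling errors are at most $\kappa\zeta$. For problem (1), give weight $1$ to $X$ and $-1$ to $Y$, and divide the optimum by $M$.

For each of the three problems, the resulting value is at most $4\kappa\zeta=\kappa/(5\rho)$ if the formula is far from satisfiable. It is at least $\kappa(1-5\zeta)/2>2\kappa/5$ if the formula is satisfiable. A $\rho$-approximation separates these cases. Finally, $\log M=O(\tau\log G)=O((v/N+\log v)\log\rho)$. □

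**Theorem 3.7.** *The following hold for each of $D^*$, $D$, and problem (1) with weights $\pm1$.*

*(a) Approximation within any constant factor is $\mathcal{NP}$-hard under randomized reductions.*

*(b) Assume SH, and fix $0\le\beta<1$ and $0<\varepsilon<1-\beta$. No randomized algorithm computes a $2^{N^\beta}$-approximation on all instances in time $(2^NM)^{O(N^{1-\beta-\varepsilon})}$.*

*Proof.* Apply the PCP theorem to a formula of size $v_0$, obtaining one of size $v$. For (a), use Lemma 3.6 with $N=v$ and constant $\rho$. The reduction then takes polynomial time.

For (b), take $N=\lceil v^{1/3}\rceil$ and $\rho=2^{N^\beta}$. Both $2^NM$ and the time of the reduction are $2^{O(vN^{\beta-1})}$. The supposed algorithm would decide satisfiability in total time

$$2^{O(vN^{-\varepsilon})}\le2^{O(v_0^{1-\varepsilon/4})},$$

contradicting SH. □

At the ratio in part (b), Theorems 2.4 and 2.6 give time $(2^NM)^{O(N^{1-\beta})}$, so the power $1-\beta$ is optimal under SH. This lower bound uses growing dimension, and makes no assertion about any fixed $N$. We also leave open whether the conclusion of Theorem 3.5 can be strengthened to $\mathcal{NP}\subseteq\mathrm{BPP}$.
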